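# Optimal selection schedules beyond the margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online SGD on a Gaussian single-index classification task of information exponent $k\ge3$. A policy decides, before seeing each label, whether to query the sample or discard it. Without selection, SGD needs about $d^{k-1}$ samples to leave its initial plateau. We prove that no margin-based policy lowers this exponent on a stream of polynomial length. Selecting on the *norm* of the input, however, brings the total number of samples, discarded ones included, down to about $d^{k/2}$. This is the conjectured limit for all efficient algorithms.

We then solve the selection problem over all rotation-invariant policies. On a stream of length $n\ge d^k$, the optimal number of labels is $d+(d/\ln n)^{k/2}$, up to factors polylogarithmic in $d$. When both samples and labels are charged, we find the optimal cost with its exact constant, and an explicit schedule attaining it. Finally, we extend the separation between the two kinds of policies to two-layer networks.

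## Introduction

When labels are expensive, a learner gains from choosing which samples to annotate. Most selection rules, and most of their theory, base this choice on the model's response to the sample, namely its margin or its preactivations.

Cui, Mignacco and Mori (2026) recently posed selection as a control problem. They fix the learning rule to be online SGD, treat the policy as the control, and ask for the best schedule, constants included. For Gaussian half-spaces, they derive the greedy policies and optimize margin thresholds numerically. They leave open what lies outside the class of margin policies, and what is optimal for nonlinear models.

We answer these questions for the simplest nonlinear task, in which the label depends on one hidden direction. Apart from the margin, a sample has only one rotation-invariant statistic: its norm. In high dimension the norm is nearly constant and nearly independent of the label. Ignoring it nevertheless costs a power of the dimension.

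As an example, take the reversed-wedge teacher $y=\operatorname{sign}(z^3-2z\ln2)$, with $z=\langle\beta,x\rangle$, and train a ReLU neuron with a positive threshold by online SGD. It needs about $d^2$ samples to correlate with $\beta$, and no margin policy improves this exponent. If one simply throws away every sample with $\|x\|^2<d$, then $O(d^{3/2})$ samples suffice.

Our **main contributions** are as follows. Each Result is a theorem, proved in the appendices.

- A fixed filter, with a constant step size and an unchanged loss, lets SGD leave the plateau after $O(d^{k/2})$ samples for odd $k$, and $O(d^{k/2}\ln d)$ for even $k$ (Result 3.1).
- Up to logarithms, margin policies need $d+(d/\ln n)^{k-1}$ labels. For rotation-invariant policies, $d+(d/\ln n)^{k/2}$ labels are necessary and sufficient (Result 3.2).
- The cumulative cost of learning has a sharp threshold, which we compute. The schedule attaining it is globally optimal among rotation-invariant ones, including those that know the current overlap with the teacher (Result 4.1).
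- In two-layer networks trained on the correlation loss, a norm filter polynomially outperforms every preactivation policy that keeps the hidden units well conditioned (Result 4.2).

### Related works

**Data selection in high dimensions.** The variational optimization of online rules goes back to Kinouchi and Caticha (1992) and Rattray and Saad (1997). Precise analyses of selection concern the regime $n\asymp d$ (Sorscher et al., 2022; Kolossov et al., 2024; Cui and Lu, 2026; Cui et al., 2026). There, selection changes the dependence on the target error and can even outperform training on all the data. In our setting it changes the exponent of $d$.

**Single-index models.** Ben Arous et al. (2021) proved the $d^{k-1}$ law for online SGD. The rate $d^{k/2}$ has been reached by changing the algorithm:

- by smoothing the loss (Damian et al., 2023);
- by partial traces of Hermite tensors (Damian et al., 2024);
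- by perturbing the weights (Chen et al., 2025).

Damian et al. (2024) also give matching statistical-query and low-degree lower bounds. These involve the generative exponent, which equals $k$ for binary labels. Reusing samples helps by implicitly transforming the labels (Lee et al., 2024), which cannot lower $k$ when they are binary. Cornacchia et al. (2025) remove the plateau by changing the input distribution itself.

**The role of the norm.** The closest idea is due to Joshi et al. (2025). They expand single-index models in spherical harmonics and show that low-degree signal becomes available once the input norm is used. This explains the gap between plain SGD and the methods above. Result 2.1 is a pointwise version of their observation. Our contributions are to extract this signal by label-blind selection alone, to prove that margin selection cannot do so, and to determine the label complexity and the exact optimal schedule.

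## 1 Problem setup

**Online learning of a hidden direction.** The samples $x_0,x_1,\dots$ are i.i.d. $\mathcal N(0,I_d)$. Their labels $y_i\in\{\pm1\}$ satisfy $\mathbb E[y_i\mid x_i]=f(\langle\beta,x_i\rangle)$, where $\beta$ is a unit vector and $f$ is fixed. Let $H_j$ be the monic Hermite polynomials, and let $f_j=\mathbb E[f(Z)H_j(Z)]$ for $Z\sim\mathcal N(0,1)$. The *information exponent* is $k=\min\{j\ge1:f_j\neq0\}$.

The weights start uniformly on the unit sphere. With margin $\omega_i=\langle w_i,x_i\rangle$ and $x_i^\perp=x_i-\omega_iw_i$, they follow spherical SGD:

$$w_{i+1}=\frac{w_i+\alpha_ix_i^\perp}{\|w_i+\alpha_ix_i^\perp\|},\qquad \alpha_i=\sigma_i\,\eta_i\,a(\omega_i,y_i).\tag{1}$$

Here $\sigma_i\in\{0,1\}$ is the query decision, $\eta_i\ge0$ is the step size, and $-a$ is the derivative of the loss in $\omega$. Progress is measured by the overlap $m_i=\langle w_i,\beta\rangle$. Define

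$$a_1(\omega)=\frac{a(\omega,1)-a(\omega,-1)}2,\qquad a_2(\omega)=\sum_{y=\pm1}\frac{1+yf_0}2\,a(\omega,y)^2 .$$

We use the following assumptions.

- **(A1)** $k\ge3$ and $f_k>0$. The sign only fixes which class is called $+1$.
- **(A2)** $|a(\omega,y)|\le C(1+|\omega|)^\nu$ for some $\nu\ge0$.
- **(A3)** $a_1>0$ almost everywhere, and $a_1(\omega)\ge c\,\omega^\nu$ for large $\omega$.

(A1) and (A2) are in force throughout, and (A3) is used only where stated. The logistic, hinge and perceptron losses satisfy (A2) and (A3) with $\nu=0$. The Adatron loss satisfies them with $\nu=1$.

**Selection policies.** Set $D=d-1$ and define the *norm excess*

$$\xi_i=\frac{\|x_i^\perp\|^2-D}{\sqrt{2D}}.$$

An *isotropic policy* queries with probability $p_i(\omega_i,\xi_i)$. Every function of $(w_i,x_i)$ that is invariant under rotations has this form. A *margin policy* is one that ignores $\xi_i$.

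A *schedule* chooses $(p_i,\eta_i)$ before $x_i$ is drawn. In our lower bounds, this choice may depend arbitrarily on the past and on $\beta$. The schedules we construct do not use $\beta$.

**Cost metrics.** After $n$ samples, the number of labels is $\mathcal Q_n=\sum_{i<n}\sigma_i$. The cumulative cost is $\mathcal C_n=n+\Delta\mathcal Q_n$, with a fixed label price $\Delta\ge0$.

**Conventions.** Constants $c,C>0$ do not depend on $d$, and "w.h.p." means with probability tending to one. We write $\mathbb E_\infty$ for expectation over independent standard Gaussians $(\omega,\xi)$. For a function $\Psi(\omega,\xi)$, $\|\Psi\|$ denotes the corresponding $L^2$ norm.

## 2 Reduced description of the plateau

Let $\zeta$ be $\sqrt D$ times the cosine of the angle between $x^\perp$ and $\beta-mw$. It is independent of $(\omega,\xi)$, and an update gains overlap on average through its correlation with $\zeta$. Introduce

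$$\mu=(2D)^{1/4}m,\qquad N=(2D)^{k/2},\qquad \Psi_\mu(\omega,\xi)=f_k\sum_{j+2j'=k-1}\frac{\mu^jH_j(\omega)H_{j'}(\xi)}{j!\,j'!}.$$

**Result 2.1 (Signal in one sample).** *Let $\epsilon=|m|(1+|\omega|)+D^{-1/4}(1+|\xi|)^{1/2}$. Uniformly in $(m,\omega,\xi)$,*

$$S:=\mathbb E[y\zeta\mid\omega,\xi]=(2D)^{-\frac{k-1}4}\Psi_\mu(\omega,\xi)+O(\epsilon^k),\qquad \mathbb E[y\mid\omega,\xi]=f_0+O(\epsilon^k).$$

At initialization $\mu$ is small, and $\Psi_\mu$ is dominated by its term of highest degree in $\xi$. A margin policy averages this term away. For $k\le2$ the formula contains no $\xi$, which explains why the norm plays no visible role for half-spaces. We will use

$$\|\Psi_\mu\|\asymp(1+|\mu|)^{k-1}\ \ (k\text{ odd}),\qquad \|\Psi_\mu\|\asymp|\mu|(1+|\mu|)^{k-2}\ \ (k\text{ even}).\tag{2}$$

**Result 2.2 (Drift of the rescaled overlap).** *Fix $h>0$ and take $\eta=2h(2D)^{-(k+2)/4}$. Suppose the policy converges almost everywhere to $p$ as $d\to\infty$. Uniformly in $|m|\le1/2$,*

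$$N\,\mathbb E[\mu_{i+1}-\mu_i\mid\mu_i=\mu]=2h\,\mathbb E_\infty[p\,a_1\Psi_\mu]-h^2\mu\,\mathbb E_\infty[p\,a_2]+o(\|\Psi_\mu\|)+O\big(d^{-1/4}(1+|\mu|)^k\big).$$

The natural unit of time is thus $d^{k/2}$ samples. Neither result uses the sign of $f_k$.

## 3 Minimizing samples and labels

### 3.1 A fixed filter

Call $p$ *aligned* if $\mathbb E_\infty[p\,a_1H_j(\omega)H_{j'}(\xi)]>0$ whenever $j+2j'=k-1$.

**Result 3.1 (Leaving the plateau by discarding data).** *Run (1) with a time-independent policy converging almost everywhere to an aligned $p$, and with the step size of Result 2.2. For every small enough $h$, there is $m_\circ>0$ such that, for every large enough $C$, we have $|m_n|\ge m_\circ$ w.h.p. at*

$$n=\lceil Cd^{k/2}\rceil\ \ (k\text{ odd}),\qquad n=\lceil Cd^{k/2}\ln d\rceil\ \ (k\text{ even}).$$

The zeros of $H_1,\dots,H_k$ lie below $2\sqrt k$. Under (A3), the policy $\mathbb 1[\omega\ge2\sqrt k,\ \xi\ge2\sqrt k]$ is therefore aligned for every teacher of exponent $k$.

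For the loss $-y\,\mathrm{ReLU}(\omega-b)$, we have $a_1=\mathbb 1[\omega>b]$, and the policy need not look at the weights at all. The filter

$$\text{query }x\iff\|x\|^2\ge d+\tau\sqrt{2d}\tag{3}$$

converges to $\mathbb 1[\xi\ge\tau]$, which is aligned when $b,\tau\ge2\sqrt k$. For $k=3$, any $b>0$ and $\tau=0$ will do. This gives the example of the introduction, whose teacher has $f_1=f_2=0<f_3$.

### 3.2 Labels against stream length

**Result 3.2 (Label complexity).** *Let $d\le n\le e^d$ and $L=\ln n$.*

1. *Under any margin schedule making at most $\big(d+(d/L)^{k-1}\big)/\ln^{6k}d$ queries, $\max_{i\le n}|m_i|\to0$ in probability.*
2. *The same holds under any isotropic schedule making at most $\big(d+(d/L)^{k/2}\big)/\ln^{6k}d$ queries.*
3. *Assume (A3) and $n\ge d^k$, and fix $\varepsilon>0$. Some isotropic schedule reaches $|m_n|\ge1-\varepsilon$ w.h.p. with $O\big(d+(d/L)^{k/2}\ln d\big)$ queries.*

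The lower bounds only use that, at a query, $\alpha_i$ is a function of the past and of $(\omega_i,y_i)$ in part 1, or of $(\omega_i,\xi_i,y_i)$ in part 2. They therefore also cover arbitrary time-dependent losses and importance weights.

Part 3 uses $o(d^{k/2})$ labels already on a stream of polynomial length. When $L=d^{1-2/k}\ln d$, it uses $O(d)$ labels. On the same stream, margin policies still need about $d^{2-2/k}$.

## 4 Minimizing the total cost

### 4.1 Best progress per unit cost

For $\Psi\in L^2$, define

$$\Lambda[\Psi]=\sup_{0\le p\le1,\ h\ge0}\frac{\mathbb E_\infty\big[p\,(2h\,a_1\Psi-h^2a_2)\big]}{1+\Delta\,\mathbb E_\infty[p]}.\tag{4}$$

Using the step parameter $h/\mu$ in Result 2.2 shows that $\Lambda[\Psi_\mu]/(N\mu)$ is the largest limiting drift per unit cost at $\mu>0$. Under (A3), for every nonzero centered polynomial $\Psi$, the supremum is attained by some $h^\star>0$ and the deterministic policy

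$$p^\star=\mathbb 1\big[\,2h^\star a_1\Psi-(h^\star)^2a_2>\Delta\,\Lambda[\Psi]\,\big].\tag{5}$$

This is shown in Appendix B.

### 4.2 The optimal schedule

For even $k$, let $\Psi'=\partial_\mu\Psi_\mu|_{\mu=0}=f_k\,\omega H_{k/2-1}(\xi)/(k/2-1)!$. Set

$$\mathcal C^\star=(2d)^{k/2}\min_\pm\int_0^\infty\frac{\mu\,\mathrm d\mu}{\Lambda[\pm\Psi_\mu]}\quad(k\text{ odd}),\qquad \mathcal C^\star=\frac{(2d)^{k/2}\ln d}{4\Lambda[\Psi']}\quad(k\text{ even}).$$

**Result 4.1 (Sharp threshold for the cumulative cost).** *Assume (A3) and fix $\varepsilon\in(0,1)$. Then $0<\mathcal C^\star<\infty$, and the following hold.*

1. *Under any isotropic schedule, $\max\{|m_n|:\mathcal C_n\le(1-\varepsilon)\mathcal C^\star\}\to0$ in probability.*
2. *Some isotropic schedule with finitely many phases ends w.h.p. with $|m_n|\ge1-\varepsilon$ and $\mathcal C_n\le(1+\varepsilon)\mathcal C^\star$.*

Except for an arbitrarily small fraction of its cost, this schedule applies (5) along a precomputed trajectory of $\mu$. For balanced labels, it takes simple forms.

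- **Perceptron loss, $k=3$.** Query when $\pm\big(\xi+\mu^2(\omega^2-1)/2\big)$ exceeds a threshold depending on $\mu$. The policy starts as a pure norm filter and gradually becomes a margin policy.
- **Adatron loss, $k=4$, $\Delta=0$.** Query when $\operatorname{sign}(\omega)\,\xi>\theta$, where $\theta\approx0.612$ maximizes $\theta\,\mathbb E_\infty(\xi-\theta)_+$. The optimal number of samples is approximately $4.94\,f_4^{-2}d^2\ln d$.

### 4.3 Two-layer neural networks

Consider $F(x)=\sum_{j\le r}v_j\,\mathrm{ReLU}(\langle w^j,x\rangle-b_j)$, with $r$, $v_j$ and $b_j$ fixed. Each row $w^j$ of the weight matrix $W$ follows (1) on the loss $-yF(x)$, with a common query decision.

**Result 4.2 (Norm against preactivations).**

1. *Under the filter (3) with $\tau\ge2\sqrt k$, the conclusion of Result 3.1 holds for every unit with $v_j>0$ and $b_j\ge2\sqrt k$.*
2. *Suppose that $f_0=0$, that $n$ is polynomial in $d$, and that the policy reads the current sample only through $Wx$. Suppose that it makes at most $d^{k-1}/\ln^{8k}d$ queries, and fix $\varsigma>0$. Then w.h.p. all overlaps stay below $2\ln^3d/\sqrt d$ in absolute value, for as long as $WW^\top\succeq\varsigma I$ has held.*

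## Conclusions

Selection alone can take online SGD from $d^{k-1}$ samples to the conjecturally optimal $d^{k/2}$. The statistic that achieves this is the input norm, which margin policies ignore. Over all rotation-invariant policies, the control problem has an exact solution.

### Limitations and perspectives

Our results concern $k\ge3$ and do not settle the half-space control problem of Cui et al. (2026). They rely on the norm fluctuations of Gaussian inputs. The final alignment phase uses knowledge of $f$, whereas the fixed filters need only $k$ and the sign of $f_k$.

The lower bounds exclude selectors that project the sample onto an estimate of $\beta$ of their own. The network lower bound assumes the correlation loss and a well-conditioned Gram matrix. Removing these restrictions, and treating multi-index teachers, remain open.

## Appendix A. Derivation of the reduced dynamics

### A.1 Coordinates

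Fix the weights, drop the time index, and write $m'$ for the next overlap. Let

$$m_\perp=\sqrt{1-m^2},\qquad\rho=\|x^\perp\|,\qquad z=\langle\beta,x\rangle=m\omega+m_\perp g.$$

Then $g$ is standard Gaussian and $\zeta=\sqrt D\,g/\rho$. The density of $\zeta$ is $C_D(1-\zeta^2/D)_+^{(D-3)/2}\le Ce^{-\zeta^2/4}$. With $\vartheta=\arctan(\alpha\rho)$,

$$m'=\frac{m+\alpha m_\perp g}{\sqrt{1+\alpha^2\rho^2}}=m\cos\vartheta+\frac{m_\perp\zeta}{\sqrt D}\sin\vartheta.\tag{6}$$

In particular,

$$|m'-m|\le|\alpha g|+\tfrac12\alpha^2\rho^2|m|,\qquad|m'-m-\alpha m_\perp g|\le\tfrac12\alpha^2\rho^2(|m|+|\alpha g|).\tag{7}$$

### A.2 A cancellation lemma

**Lemma A.1.** *Let $V$ be either $\zeta$, with $\delta=1/D$, or a standard Gaussian, with $\delta=0$. Let $F$ have polynomial growth and be orthogonal, under the standard Gaussian law, to all polynomials of degree less than $K$. Suppose that $\epsilon$ is small enough, and that $|u|\le\epsilon$, $|t|\le2\epsilon^2$, $0\le\kappa\le2\epsilon^2$ and $\delta\le\epsilon^4$. Then, for $q\in\{0,1\}$,*

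$$\mathbb E\left[F(u+\sqrt{1+t}\,V)\,\frac{V^q}{1+\kappa V^2}\right]=O(\epsilon^{K-q}).$$

*Proof.* Put $V=(z-u)/\sqrt{1+t}$. Up to a bounded factor, the expectation is $\int F(z)e^{-z^2/2}R(z)\,\mathrm dz$, where

$$R(z)=\frac{V^q}{\sqrt{1+t}\,(1+\kappa V^2)}\exp\Big\{\frac{z^2}2+\frac{1-3\delta}{2\delta}\ln(1-\delta V^2)\Big\}.$$

We set $R=0$ when $\delta V^2\ge1$, and take the limit when $\delta=0$.

Replace $(u,t,\kappa,\delta)$ by $(\lambda u,\lambda^2t,\lambda^2\kappa,\lambda^4\delta)$, with $\lambda$ complex. Consider the disc $|\lambda|\le c_0/(\epsilon(1+|z|))$, where $c_0$ is a small absolute constant. On this disc the substituted parameters satisfy

$$V^2=z^2+O(1),\qquad|\kappa V^2|,\ |\delta V^2|\le\tfrac12,\qquad|\delta|(1+|V|^4)=O(1).$$

Hence $R$ is analytic in $\lambda$ there, and bounded by $C(1+|z|)^q$. Its Taylor coefficients $R_j(z)$ in $\lambda$ are polynomials in $z$. Cauchy's estimate gives

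$$|R_j(z)|\le C(1+|z|)^q\big(\epsilon(1+|z|)/c_0\big)^j,$$

so $\deg R_j\le j+q$. The terms with $j<K-q$ therefore integrate to zero against $Fe^{-z^2/2}$.

For $1+|z|\le c_0/(2\epsilon)$, the remaining terms sum at $\lambda=1$ to $O(\epsilon^{K-q}(1+|z|)^K)$. Outside this range, both the true density and the subtracted terms have Gaussian tails, and they contribute $O(e^{-c/\epsilon^2})$. ∎

### A.3 Proof of Result 2.1

The stated main term is always $O(\epsilon^{k-1})$, and $|S|\le1$. We may therefore assume that $\epsilon$ is small.

Given $(\omega,\xi)$, we have $z=u+\sqrt{1+t}\,\zeta$, with

$$u=m\omega,\qquad 1+t=(1-m^2)\big(1+\xi\sqrt{2/D}\big).$$

These parameters satisfy the hypotheses of Lemma A.1 with $\kappa=0$. Taking $F=f-f_0$ and $q=0$ gives the second claim. Taking $F=f-f_0-f_kH_k/k!$ and $q=1$, and using $\mathbb E\zeta=0$, gives

$$S=\frac{f_k}{k!}\,\mathbb E[H_k(z)\zeta\mid\omega,\xi]+O(\epsilon^k).$$

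Let $\mathsf K(s)=\ln\mathbb Ee^{s\zeta}$. By the Hermite generating function, $\mathbb E[H_k(z)\zeta\mid\omega,\xi]/k!$ is the coefficient of $s^k$ in

$$\mathsf K'(s\sqrt{1+t})\,\exp\big\{su-s^2/2+\mathsf K(s\sqrt{1+t})\big\}.\tag{8}$$

The function $e^{\mathsf K}$ is a radial eigenfunction of the Laplacian on $\mathbb R^D$ with eigenvalue $D$. Thus $\mathsf K''+(\mathsf K')^2+(D-1)\mathsf K'/s=D$. Writing $\mathsf K'=\sum_{j\ge1}b_js^{2j-1}$ gives $b_1=1$ and

$$(D+2j-2)\,b_j=-\sum_{0<j'<j}b_{j'}b_{j-j'}\qquad(j\ge2).$$

Hence $b_2=-1/(D+2)$ and $b_j=O(D^{1-j})$. Also $t/2=\xi/\sqrt{2D}-m^2/2+O(\epsilon^4)$.

Consequently, the exponent in (8) equals

$$\Big(sm\omega-\frac{s^2m^2}2\Big)+\Big(\frac{s^2\xi}{\sqrt{2D}}-\frac{s^4}{4D}\Big),$$

up to an error $O(\epsilon^{j+2})$ in the coefficient of $s^j$. The prefactor divided by $s$ equals $1$, up to errors of the same form. Together these errors change the coefficient of $s^k$ by $O(\epsilon^{k+1})$.

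The exponentials of the two brackets are the generating functions of $H_j(\omega)$ and $H_{j'}(\xi)$. Extracting the coefficient of $s^{k-1}$ from their product gives the result. ∎

### A.4 Proof of Result 2.2

By (6),

$$m'-m=\alpha m_\perp g-\tfrac12\alpha^2\rho^2m+O(|\alpha|^3\rho^2|g|+\alpha^4\rho^4|m|).$$

The density of $\xi$ converges pointwise to the Gaussian density, and every moment of $\xi$ is bounded in $d$. The densities thus converge in $L^1$ with any polynomial weight.

Since $\mathbb E\zeta=0$, the first term has mean

$$\eta\,m_\perp\,\mathbb E\big[p\,a_1S\,\rho/\sqrt D\,\big].\tag{9}$$

Multiply by $N(2D)^{1/4}$ and apply Result 2.1. This yields $2h\,\mathbb E_\infty[pa_1\Psi_\mu]$, within the stated errors.

By the second claim of Result 2.1, the second term yields $-h^2\mu\big(\mathbb E_\infty[pa_2]+o(1)+O(|m|)\big)$. The last term yields $O(d^{1/4}\eta+|\mu|/N)$, because $Nd\eta^2=O(1)$. By (2), these errors also have the stated form. ∎

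## Appendix B. The variational problem

Let $\Lambda_d$ be defined by (4), using the actual law of $\xi$.

**Lemma B.1.** *Assume (A3). The functionals $\sqrt\Lambda$ and $\sqrt{\Lambda_d}$ are positively homogeneous, and $C$-Lipschitz in their respective $L^2$ norms. Uniformly over nonzero polynomials $\Psi$ of degree at most $k$ with $\mathbb E_\infty\Psi=0$,*

$$\Lambda[\Psi]\asymp\|\Psi\|^2,\qquad\Lambda_d[\Psi]=(1+o(1))\Lambda[\Psi].$$

*For every nonzero centered polynomial, the supremum (4) is attained by (5).*

*Proof.* Optimizing over $h$ gives

$$\sqrt{\Lambda[\Psi]}=\sup_p\frac{(\mathbb E_\infty[pa_1\Psi])_+}{\sqrt{\mathbb E_\infty[pa_2]\,(1+\Delta\mathbb E_\infty p)}}.$$

Since $|f_0|<1$, we have $a_1^2\le Ca_2$. The Lipschitz bound follows by Cauchy–Schwarz, and the same argument applies to $\Lambda_d$.

For centered $\Psi\ne0$, the choice $p=\mathbb 1[\Psi>0]$ gives $\Lambda[\Psi]>0$. Compactness of the unit sphere of the polynomial space then gives $\Lambda\asymp\|\Psi\|^2$.

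Optimizing over $p$ first shows that $\Lambda[\Psi]$ is the unique fixed point of the continuous nonincreasing function

$$\Theta(\lambda)=\sup_{h\ge0}\mathbb E_\infty(2ha_1\Psi-h^2a_2-\Delta\lambda)_+,\qquad\lambda\ge0.$$

The integrand is at most $C\Psi^2$. It vanishes at $h=0$ and tends to zero as $h\to\infty$. A positive supremum is therefore attained, which gives (5).

By weighted $L^1$ convergence of the densities, changing the law of $\xi$ changes $\Theta$ by $o(\|\Psi\|^2)$, uniformly in $\lambda$. Its fixed point changes by no more. ∎

Together with (2), this proves $0<\mathcal C^\star<\infty$.

## Appendix C. Lower bounds

From now on, $\ell=\ln d$ and $m_*=\ell^3/\sqrt d$. We write $\mathcal F_i$ for the history before $x_i$ is drawn. Note that $|m_0|<m_*$ w.h.p.

### C.1 A crossing inequality

Squaring (6) gives

$$m'^2-m^2=X-J+\frac{m_\perp^2\zeta^2\sin^2\vartheta}D,\tag{10}$$

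where

$$X=\frac{mm_\perp\zeta\sin2\vartheta}{\sqrt D}=\frac{2m\alpha(z-m\omega)}{1+\alpha^2\rho^2},\qquad J=m^2\sin^2\vartheta.$$

Cauchy–Schwarz in (6) also gives

$$m'^2\le m^2+\sigma\zeta^2/D.\tag{11}$$

Call $[s,t)$ a *crossing* of the band $[\underline m,\overline m)$ if $|m_{s-1}|<\underline m$, if $|m_i|$ lies in the band for $s\le i<t$, and if $|m_t|\ge\overline m$. Every passage from below a band to above it contains a crossing.

**Lemma C.1.** *Suppose that at most $d^k$ queries are made. For each $i$, let $\mathcal F_i\subset\mathcal G_i\subset\mathcal F_{i+1}$, let $E_i\in\mathcal F_{i+1}$, and let $\sigma_i$ and $J_i^\circ\in[0,J_i]$ be $\mathcal G_i$-measurable. Assume that $|\zeta_i|\le\ell$ and $J_i\le2J_i^\circ$ on $E_i$, and that w.h.p. $E_i$ holds at every query. Set*

$$Y_i=\mathbb E[X_i\mathbb 1_{E_i}\mid\mathcal G_i]-(1-4/\ell)J_i^\circ.$$

*Then w.h.p. every crossing of every band with $\underline m\ge m_*$ satisfies*

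$$\sum_{s\le i<t}Y_i\ge\overline m^2-\underline m^2-5\ell^5/D.$$

*Proof.* Let $\tilde X=X\mathbb 1_E$ and $\lambda=D/(4\ell^3)$. Since $X^2\le4J\zeta^2/D$,

$$\lambda\tilde X^2\le\min(J,2J^\circ)/\ell.$$

We use a self-normalized exponential bound, in the manner of Delyon (2009). For all real $x$, $e^{x-x^2}\le1+x+x^2$. Hence products of the factors

$$\exp\big\{\lambda\tilde X_i-\lambda^2\tilde X_i^2-\mathbb E[\lambda\tilde X_i+\lambda^2\tilde X_i^2\mid\mathcal G_i]\big\}$$

are supermartingales. The factor equals $1$ when $\sigma_i=0$.

Apply the maximal inequality at level $e^{\ell^2}$, starting at time zero and after each query. A union bound shows that w.h.p., on all time intervals,

$$\sum(\tilde X_i-\lambda\tilde X_i^2)\le\sum\big(\mathbb E[\tilde X_i\mid\mathcal G_i]+2J_i^\circ/\ell\big)+4\ell^5/D.$$

On $E_i$, if $|m_i|\ge m_*$, the last term of (10) is at most $J_i/\ell$. Therefore

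$$m_{i+1}^2-m_i^2\le\tilde X_i-\lambda\tilde X_i^2-(1-2/\ell)J_i^\circ.$$

Sum over the crossing, and use $m_s^2\le\underline m^2+\ell^2/D$, which follows from (11). ∎

Maximizing over $J^\circ$ gives, for large $d$,

$$|\mathbb E[X\mathbb 1_E\mid\mathcal G]|\le2\varphi\sqrt{J^\circ/D}\quad\Longrightarrow\quad Y\le2\sigma\varphi^2/D.\tag{12}$$

The value $\varphi=\sqrt2\,\ell$ is always admissible.

### C.2 Proof of Result 3.2, parts 1 and 2

Since $L\le d$, Gaussian and chi-square tail bounds show that w.h.p. $|\omega_i|,|\xi_i|\le C\sqrt L$ for all $i<n$.

The query decision is independent of $\zeta_i$ given the past. Hence w.h.p. $|\zeta_i|\le\ell$ at every query. If the term $d$ is the larger one in the budget, then (11) already gives $\max_i m_i^2\to0$. It remains to treat the other term.

**Isotropic policies.** Let $\mathcal G_i$ add $(\sigma,\omega,\xi,y)$ to the past. Take $E=\{|\zeta|\le\ell\}$ and $J^\circ=J$. Put

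$$\tilde S=\mathbb E[y\zeta\mathbb 1_E\mid\omega,\xi]=S+O(e^{-c\ell^2}).$$

Since $\zeta\mathbb 1_E$ is centered,

$$\bar\zeta:=\mathbb E[\zeta\mathbb 1_E\mid\mathcal G]=\frac{y\tilde S}{2\,\mathbb P(y\mid\omega,\xi)}.\tag{13}$$

We may take $\varphi=|\bar\zeta|$ in (12). By Result 2.1, $|\bar\zeta|\le C\epsilon^{k-1}$ when $\epsilon$ is small, and $|\bar\zeta|\le\ell$ always. Thus

$$Y\le C\sigma\ell^2\epsilon^{2k-2}/d.$$

Take $\underline m=\ell^3(dL)^{-1/4}\ge m_*$ and $\overline m=2\underline m\to0$. In this band, $\epsilon\le C\ell^3(L/d)^{1/4}$. By Lemma C.1, a crossing needs at least $c\,\ell^{10-6k}(d/L)^{k/2}$ queries, which exceeds the budget.

**Margin policies.** Let $\chi^2=\rho^2-g^2$, which is independent of $(\omega,g,y)$. Let $\mathcal G_i$ add $(\sigma,\omega,\chi,y)$ to the past. Take

$$E=\{|g|\le\ell/2,\ \chi^2\ge D/2\},\qquad J^\circ=\frac{m^2\alpha^2\chi^2}{1+\alpha^2\chi^2}.$$

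We have $J^\circ\le J\le J^\circ\rho^2/\chi^2$, and the query decision is independent of $(g,\chi)$. So Lemma C.1 applies. Moreover,

$$X=\frac{2mm_\perp\alpha}{1+\alpha^2\chi^2}\cdot\frac g{1+\kappa g^2},\qquad\kappa=\frac{\alpha^2}{1+\alpha^2\chi^2}.\tag{14}$$

Both $\kappa$ and the first factor are $\mathcal G$-measurable. When $\chi^2\ge D/2$, we have $\kappa\le2/D$, and the first factor is at most $2\sqrt{2J^\circ/D}$ in absolute value.

Given $\mathcal G$, the density of $g$ is proportional to $(1+yf(z))e^{-g^2/2}$. Let $\epsilon'=|m|(1+|\omega|)+D^{-1/2}$, and suppose first that $\epsilon'$ is small. Apply the Gaussian case of Lemma A.1 to $F=f-f_0$, with $u=m\omega$ and $t=-m^2$.

- With $q=0$ and $\kappa=0$, it bounds the normalizing constant from below.
- With $q=1$, it gives $\mathbb E[g/(1+\kappa g^2)\mid\mathcal G]=O(\epsilon'^{\,k-1})$. The constant $1+yf_0$ contributes zero by oddness.

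Truncation at $|g|\le\ell/2$ changes this expectation by $O(e^{-c\ell^2})$. Using the trivial value of $\varphi$ when $\epsilon'$ is not small, we obtain in all cases

$$Y\le C\sigma\ell^2\epsilon'^{\,2k-2}/d.$$

In the band $[m_*,2m_*)$, we have $\epsilon'^2\le C\ell^6L/d$. A crossing therefore needs at least $c\,\ell^{10-6k}(d/L)^{k-1}$ queries, which exceeds the budget. ∎

### C.3 Proof of Result 4.1, part 1

Stop the run once its cost exceeds $\mathcal C^\star$, so that it lasts at most $d^k$ steps. We may assume that samples with $|\omega|>\ell$ or $|\xi|>\ell$ are discarded, since w.h.p. none occurs. Use the isotropic choices of $\mathcal G$, $E$ and $J^\circ$ from C.2.

**Step 1: averaging over the sample.** Let $\hat Y=\max(Y,-2\ell^2/D)$. By (12), $|\hat Y|\le2\ell^2/D$. For $x=D\hat Y/(2\ell^3)$, we have $e^x\le1+x+|x|/\ell$. The supermartingale argument of Lemma C.1 shows that w.h.p., on all time intervals,

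$$\sum Y_i\le\sum\mathbb E\Big[\Big(1-\frac1\ell\Big)\hat Y_i+\frac2\ell(\hat Y_i)_+\ \Big|\ \mathcal F_i\Big]+\frac{2\ell^5}D.\tag{15}$$

**Step 2: one step.** Fix $R>0$, and suppose that $|m|\ge m_*$ and $|\mu|\le R$. All $o(1)$ terms below are uniform in the schedule. At a query, Result 2.1 gives

$$\mathbb P(y\mid\omega,\xi)=\frac{1+yf_0}2+o(1),\qquad\tilde S=o(1),$$

and $\rho^2=(1+o(1))D$. By (12) and (13), $D\hat Y_+\le C\tilde S^2$.

For each possible label, let $v_y=\sqrt D\,|m|\sin\vartheta$. Then

$$DY=2v_y\,m_\perp\cos\vartheta\,\operatorname{sign}(m)\,\bar\zeta-(1-4/\ell)v_y^2.$$

Suppose that $|v_y|\ge1$ for some label. That label has $D\hat Y\le-1/2$, while the other has $D\hat Y\le o(1)$. The mean of $\hat Y$ over the label is then negative.

Otherwise $|\sin\vartheta|\le1/(\sqrt D\,m_*)=o(1)$ for both labels, and $\hat Y=Y$. Thus $v_y=(1+o(1))\,h\,a(\omega,y)$, where $h=D|m|\eta$ does not depend on the sample. By (13) and the inequality $2h\sqrt{a_2}\,|\tilde S|\le h^2a_2+\tilde S^2$, the mean of $D\hat Y$ over the label is at most

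$$2h\,a_1\operatorname{sign}(m)\tilde S-(1-o(1))h^2a_2+o(1)\tilde S^2.$$

Integrate against the policy restricted to this second case, and rescale $h$ in (4). This gives

$$D\,\mathbb E[\hat Y\mid\mathcal F_i]\le(1+o(1))\,\Lambda_d[\operatorname{sign}(m)\tilde S]\,(1+\Delta\mathbb Ep_i)+o(\mathbb E\tilde S^2),$$

where the expectations on the right are over the current sample only.

By Result 2.1, $(2D)^{(k-1)/4}\tilde S$ differs from $\Psi_\mu$ by $O(d^{-1/4})$ in $L^2$. This is $o(\|\Psi_\mu\|)$, by (2) and $|m|\ge m_*$. By Lemma B.1, the summand on the right of (15), multiplied by $\sqrt{2D}$, is at most

$$(1+o(1))\,\frac2N\,\Lambda[\operatorname{sign}(\mu)\Psi_\mu]\,(1+\Delta\mathbb Ep_i).\tag{16}$$

**Step 3: summing over bands.** Suppose that $|\mu|$ reaches $R$. By (6), a change of sign lands at $|m'|\le\ell/\sqrt D<m_*$. The sign is therefore constant during the last passage from $|m|<m_*$ to $|\mu|\ge R$.

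Let $\mu_*=(2D)^{1/4}m_*$. Partition $[\mu_*,R)$ into bands whose endpoint ratios lie between $1+\varepsilon'$ and $1+3\varepsilon'$. On each band, $\Lambda[\pm\Psi_{\pm\mu}]$ varies by a factor $1+O(\varepsilon')$, by Lemma B.1.

The crossings of these bands are disjoint in time. The additive errors in Lemma C.1 and (15) are $o(m_*^2)$, hence negligible in every band. Summing (16) over the crossings gives

$$\sum_i(1+\Delta\mathbb Ep_i)\ge\big(1-O(\varepsilon')-o(1)\big)\,N\min_\pm\int_{\mu_*}^R\frac{\mu\,\mathrm d\mu}{\Lambda[\pm\Psi_{\pm\mu}]}.$$

By Doob's inequality, the left side differs from the realized cost by $o(\mathcal C^\star)$ w.h.p.

For odd $k$, we have $\Psi_{-\mu}=\Psi_\mu$, and we take $R$ large. For even $k$, we have $-\Psi_{-\mu}=\Psi_\mu$ and $\Lambda[\Psi_\mu]\sim\mu^2\Lambda[\Psi']$ as $\mu\downarrow0$. Since $\ln(1/\mu_*)\sim\frac14\ln d$, taking $R=1$ suffices.

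In both cases, for small $\varepsilon'$, reaching $|\mu|=R$ costs more than $(1-\varepsilon)\mathcal C^\star$ w.h.p. Until then $|m|=O(d^{-1/4})$. ∎

### C.4 Proof of Result 4.2

Under the loss $-yF(x)$ and the filter (3), each unit is an instance of (1) with $a=v_j\,y\,\mathbb 1[\omega>b_j]$. Part 1 follows from Result 3.1.

For part 2, stop when some overlap reaches $2m_*$ in absolute value, or when $WW^\top\succeq\varsigma I$ fails. Let $P$ project onto the row span of $W$. Before stopping, $\|P\beta\|\le Cm_*$.

In this proof, let $g$ be the coordinate of $x$ along $(I-P)\beta$. Then

$$z=u+\sqrt{1-\|P\beta\|^2}\,g,\qquad u=\langle P\beta,x\rangle.$$

Let $\mathcal G_i$ add to the past the query decision and the component of $x$ orthogonal to this direction. It does not include $y$.

Fix a unit. Its update has $\alpha=y\bar\alpha$, where $\bar\alpha$ and $\chi^2=\rho^2-g^2$ are $\mathcal G$-measurable. Define $J^\circ$ and $\kappa$ as in C.2, and take

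$$E=\{|g|\le\ell/2,\ \chi^2\ge D/2,\ \|Px\|\le\ell\}.$$

Since $n$ is polynomial, $E$ holds w.h.p. at every step. On $E$, the quantities $|u|$ and $|m\omega|$ are at most $\epsilon':=C\ell^4/\sqrt d$, and $|\zeta|\le\ell$. So Lemma C.1 applies. As in (14),

$$X=\frac{2m\bar\alpha}{1+\bar\alpha^2\chi^2}\cdot\frac{y\,(z-m\omega)}{1+\kappa g^2}.$$

Apply Lemma A.1 with $F=f$, which is allowed because $f_0=0$, and with both values of $q$. The truncated conditional mean of the second factor is $O(\epsilon'^{\,k-1})$.

By (12), $Y\le C\sigma(\ell^8/d)^{k-1}/d$. Crossing $[m_*,2m_*)$ thus needs at least $c\,\ell^6(d/\ell^8)^{k-1}$ queries. This exceeds the budget, for each of the $r$ units. ∎

## Appendix D. Construction of the schedules

### D.1 Tracking, escaping and finishing

**Lemma D.1 (Tracking).** *Start at a stopping time, relabeled $0$. Let $(\gamma_i)$ be a finite nonnegative nondecreasing sequence known at that time. Suppose that*

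$$\mathbb E[m_{i+1}-m_i\mid\mathcal F_i]\ge\gamma_{i+1}-\gamma_i\quad\text{whenever }\ \gamma_i-m_*/\ell\le m_i\le\gamma_i.$$

*Suppose also that*

$$\mathcal V:=\mathbb E(\gamma_0-m_0)_+^2+\sum_i\mathbb E\big[(\gamma_{i+1}-\gamma_i)^2+\alpha_i^2g_i^2+\alpha_i^4\rho_i^4(\gamma_i+m_*)^2\big]=O(\ell/d).$$

*Then w.h.p. $m_i\ge\gamma_i-m_*/\ell$ throughout.*

*Proof.* Let $u_i=\gamma_i-m_i$, and stop when $u_i>m_*/\ell$.

If $u_i\ge0$, its conditional drift is nonpositive. The conditional mean of $(u_{i+1})_+^2-u_i^2$ is then at most that of $(u_{i+1}-u_i)^2$, which is controlled by (7).

If $u_i<0$, then (6) gives $m_{i+1}\ge\gamma_i\cos\vartheta_i-|\alpha_ig_i|$. Hence

$$u_{i+1}\le\gamma_{i+1}-\gamma_i+\tfrac12\alpha_i^2\rho_i^2\gamma_i+|\alpha_ig_i|.$$

Summing, the stopped value of $u_+^2$ has mean at most $C\mathcal V$. By Markov's inequality, the probability of stopping is at most $C\mathcal V\ell^2/m_*^2=O(\ell^{-3})$. ∎

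The lemma needs no information about the drift above the curve. This is why our schedules do not need to observe the overlap.

**Lemma D.2 (Escaping).** *Let $s_i=\sqrt d\,m_i$, let $\delta s=s_{i+1}-s_i$, and let $T\to\infty$. Suppose that, conditionally on the past and whenever $|m_i|<m_*$,*

$$\operatorname{sign}(s_i)\,\mathbb E\,\delta s\ge\frac{c|s_i|-C}T,\qquad\frac cT\le\mathbb E(\delta s)^2\le\frac CT,\qquad\mathbb E|\delta s|^3=o(1/T).$$

*Then w.h.p. $|m_i|$ reaches $m_*$ within $T\sqrt\ell$ steps.*

*Proof.* Take large constants $K,R$. Choose an odd $C^2$ function $V$, positive on $(0,\infty)$, such that

- $V(s)=\sinh(Ks)$ on $[0,R]$;
- $V'\ge-V$ on $[R,\infty)$;
- $V(s)$ is proportional to $1/s$ on $[R+1,\infty)$.

Cut $V$ off smoothly between $|s|=\ell^3$ and $|s|=\ell^3+1$, and set $U(s)=\int_0^sV$. Then $0\le U\le C'\ln\ell$, and $U'''$ is bounded.

By Taylor's formula, $T$ times the drift of $U(s_i)$ is, up to $o(1)$, at least

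$$\tfrac c2K\cosh(Ks)-C|\sinh(Ks)|\quad(|s|\le R),\qquad\big(c|s|-\tfrac32C\big)|V(s)|\quad(R<|s|<\ell^3).$$

Both expressions are bounded below by a positive constant. Optional stopping bounds the expected exit time by $O(T\ln\ell)$, and Markov's inequality concludes. ∎

**Lemma D.3 (Finishing).** *Assume (A3), and fix $m_\circ,\varepsilon\in(0,1)$. Starting from $|m|\ge m_\circ$, a margin schedule with finitely many phases reaches $|m|\ge1-\varepsilon$ w.h.p. in $O(d)$ samples.*

*Proof.* If $f$ is even, we may assume $m>0$ by flipping $\beta$. Otherwise, choose an odd $j$ with $f_j\ne0$ and query $\lceil\sqrt d\rceil$ samples at step size zero. Since $\mathbb E[yH_j(\omega)]=f_jm^j$, their empirical mean reveals the sign of $m$ w.h.p. After reflecting $\beta$ and $f$ if necessary, we may again assume $m>0$.

For $0<m<1$, let

$$\Gamma_m(\omega)=\mathbb E[yg\mid\omega]=m_\perp\sum_{j\ge0}\frac{f_{j+1}m^jH_j(\omega)}{j!}.$$

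This function is centered, nonzero, and $L^2$-continuous in $m$. The policy $p=\mathbb 1[\Gamma_m>0]$ thus has $\mathbb E[pa_1\Gamma_{\tilde m}]>0$ for all $\tilde m$ near $m$.

Cover $[m_\circ/2,1-\varepsilon/2]$ by finitely many such neighborhoods. With $\eta=h/d$ and $h$ small, (7) gives drift at least $c/d$ in each. Apply Lemma D.1 to a linear curve of slope $c/d$, changing policies as the curve advances. Here $\mathcal V=O(1/d)$. ∎

### D.2 Proof of Result 3.1

We first record two facts about the step sizes of Result 2.2, for which $d\eta^2\asymp1/N$ and $d\eta\to0$.

(a) Over $O(N\ell)$ steps, any curve with increments $O(\eta)$, started at $\gamma_0=0$ from the random initialization or below the current overlap, has $\mathcal V=O(\ell/d)$.

(b) If $\mathbb E_\infty[pa_2]>0$, the moment conditions of Lemma D.2 hold with $T=N$. The upper bounds follow from (7). For the lower bound, $|\alpha|\ge c\eta$ with probability at least $c$, and $g$ has bounded density. Thus $\mathbb E[\alpha^2g^2]\ge c'\eta^2$, and the remainder in (7) is negligible.

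Now let $p$ be aligned. By Result 2.2 and (2), for small $h$ and then small $m_\circ$, the drift of $\mu$ is at least $c\|\Psi_\mu\|/N$. This holds on $|m|\le2m_\circ$ for odd $k$, and on $m_*/2\le m\le2m_\circ$ for even $k$.

**Odd $k$.** Start the curve at $0$. In the units of $\mu$, move it at speed $c\|\Psi_\mu\|/(2N)$ until it reaches overlap $2m_\circ$, and then keep it constant. This takes $O(N)$ steps, because $\int_0^\infty\mathrm d\mu/\|\Psi_\mu\|<\infty$. Lemma D.1 concludes.

**Even $k$.** Result 2.2 gives the drift condition of Lemma D.2. Hence $|m|$ reaches $m_*$ within $N\sqrt\ell$ steps w.h.p. Reflecting $\beta$ and $f$ preserves $f_k$, so we may assume that the overlap is then positive.

From that time, keep the curve at $m_*$ until step $N\sqrt\ell$. Then move it as in the odd case. By (2), this takes $O(N\ell)$ steps, and Lemma D.1 concludes. ∎

### D.3 Proof of Result 4.1, part 2

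For odd $k$, reflect $\beta$ and $f$ if necessary so that the plus sign attains the minimum in $\mathcal C^\star$. The argument below does not use the sign of $f_k$.

Fix small $\delta,\varepsilon'>0$ and a large $R$. In each phase, the curve moves at $1-\varepsilon'$ times the main term of Result 2.2. Facts (a) and (b) supply the moment conditions. Within a phase the query decisions are i.i.d., so the realized cost concentrates around its mean.

**From initialization to $\mu=\delta$.** For odd $k$, use $p=\mathbb 1[\Psi_0>0]$ and $h=1$. The drift near zero is at least $c/N$, so this phase costs $O(\delta N)$.

For even $k$, use the optimizer $(p^\star,h^\star)$ for $\Psi'$. The main term of the drift is

$$\frac\mu N\,\Lambda[\Psi']\,(1+\Delta\mathbb E_\infty p^\star)\,(1+O(\delta^2)).$$

Escape and wait until step $N\sqrt\ell$, as in D.2. Then track from $\mu_*=(2D)^{1/4}m_*$ to $\delta$. This costs

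$$\big(1+O(\delta^2+\varepsilon')+o(1)\big)\frac{N\ln d}{4\Lambda[\Psi']}.$$

**From $\delta$ to $R$.** Divide $[\delta,R]$ into finitely many short intervals. On an interval with left endpoint $\mu$, use the optimizer $p^\star$ for $\Psi_\mu$, with step parameter $h^\star/\mu$. At that endpoint, the main term of the drift is

$$\frac{\Lambda[\Psi_\mu]\,(1+\Delta\mathbb E_\infty p^\star)}{N\mu}.$$

The optimal $h^\star$ is bounded on $[\delta,R]$, by the dominated convergence argument of Lemma B.1. The drifts are therefore equicontinuous. For a fine enough partition, these phases cost at most

$$(1+O(\varepsilon'))\,N\int_\delta^R\frac{\mu\,\mathrm d\mu}{\Lambda[\Psi_\mu]}.$$

**Beyond $R$.** Use $p=\mathbb 1[f_kH_{k-1}(\omega)>0]$ and $h=1$. For large $R$, the main term of the drift is at least $c\mu^{k-1}/N$. It dominates the error terms until the overlap reaches a small constant. Since $k\ge3$, this phase costs $O(N/R)$. Lemma D.3 then finishes at cost $O(d)=o(N)$.

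Taking $\delta$, $\varepsilon'$ and $1/R$ small enough proves the claim for both parities. ∎

### D.4 Proof of Result 3.2, part 3

Let $B^2=\min(c_1L,\ d^{1-1/k})$, with $c_1$ small, and let $b_0$ be a large constant. For $b_0\le b\le B$, use the policy

$$p_b=\mathbb 1\big[\omega\in[b,2b],\ \xi\in[b,2b]\big].$$

The Gaussian and chi-square densities show that it accepts with probability at least $e^{-Cb^2}$.

We count time in queries. At each step, $(\omega,\xi)$ is then conditioned on this window, $\zeta$ keeps its law, and $\rho^2\asymp d$. Write $\eta=\bar\eta\,b^{-\nu}$. By (A2) and (A3), $|\alpha|\le C\bar\eta$ and $\eta a_1\asymp\bar\eta$.

Set $r=(b^2/d)^{1/4}$, which is at most $d^{-1/(4k)}$. On the window, $H_j(\omega)\asymp b^j$, $H_{j'}(\xi)\asymp b^{j'}$ and $\epsilon\asymp b|m|+r$. Choose a small constant $c_2$. For $b|m|\le c_2$, Result 2.1 gives

$$S\ge c\,(b|m|+r)^{k-1}\qquad(k\text{ odd}),\tag{17}$$

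$$\operatorname{sign}(m)\,S\ge b\,(b|m|+r)^{k-2}\big(c|m|-C/\sqrt d\big)\qquad(k\text{ even}).\tag{18}$$

For (18), we used $(b|m|+r)^2\le2c_2b|m|+2b/\sqrt d$. By (7) and (9), the drift of $m$ is a weighted integral of $S$ over the window, with positive weights of total mass $\asymp\bar\eta$, plus an error

$$O\big(\bar\eta^2d\,(|m|+\bar\eta)\big).$$

**First phase.** Take $b=B$, $T=(d/B^2)^{k/2}$ and $\bar\eta=hBr^{k-2}/d$, with $h$ small. Then

$$d\bar\eta^2=h^2/T,\qquad\bar\eta Br^{k-2}=h/T.$$

For odd $k$, (17) gives drift at least $c(|m|+r/B)/T$, where $r/B\gg m_*$. Start the curve at $0$ and move it at half this speed.

For even $k$, (18) gives the drift condition of Lemma D.2, because $Bm_*\le r$. The moment conditions follow as in fact (b). Escape and wait until query number $T\sqrt\ell$, as in D.2. For $m_*/2\le m\le c_2/B$, the drift is at least $cm/T$. Move the curve from $m_*$ at half this speed.

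In either case, the curve reaches $c_2/B$ after $O(T\ell)$ queries. Each query contributes $O(\bar\eta^2)$ to $\mathcal V$, because $\bar\eta d/B\le1$. The total contribution is $O(\ell/d)$.

**Later phases.** Halve $b$ repeatedly while $b\ge b_0$. In the phase with parameter $b$, take $\bar\eta=hb/d$ with $h$ small, and move the curve linearly from $c_2/(2b)$ to $c_2/b$.

In the range required by Lemma D.1, (17) and (18) give $S\ge c$. The drift is thus at least $cb/d$. The phase needs $O(d/b^2)$ queries and contributes $O(1/d)$ to $\mathcal V$. There are $O(\ell)$ such phases, and they use $O(d)$ queries in total.

Lemma D.1, applied to the concatenated curve, gives a constant overlap w.h.p. Lemma D.3 finishes with $O(d)$ further queries. The total number of queries is

$$O(d+T\ell)=O\big(d+(d/L)^{k/2}\ln d\big).$$

The expected number of samples read is at most $Cd^{k/2}\ell\,e^{CB^2}$. This is $o(n)$ for small $c_1$, since $n\ge d^k$. The schedule therefore completes within the stream w.h.p., and it discards all remaining samples. ∎
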